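\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\title{A short proof of the co-finite characteristic theorem for sum-networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider {\em sum-networks}, in which every terminal demands the sum of
the messages of all the sources. Rai and Dey proved that for each finite
set of primes, some sum-network is vector linear solvable, at any given
block length, exactly when the characteristic of the field lies outside
that set. We give a short proof on their network. In place of a system of
matrix equations, we exhibit one input on which a terminal must err: all
the sources generate the same non-zero vector. The argument also determines
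the finite abelian groups over which this network is solvable when
nonlinear codes are allowed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In network coding, which began with the work of Ahlswede et
al.~\cite{ACLY}, the choice of alphabet can decide whether the demands of
the terminals can be met. Dougherty et al.~\cite{DFZ08} showed that every
finite or co-finite set of primes occurs as the set of characteristics in
which some network has a scalar linear solution.

Ramamoorthy~\cite{Ram} studied networks whose terminals all demand the sum
of the sources. For these networks, Rai et al.~\cite{RDK} realized every
finite set of characteristics, and Rai and Dey~\cite[Theorem~2]{RD09}
realized every co-finite set, in both cases at all block lengths; see also
\cite[Theorem~11]{RD12}. The work in the co-finite theorem lies in ruling
out solutions in the excluded characteristics. The proof in \cite{RD09}
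expands the output of every terminal in the local coding matrices, compares
coefficients to obtain three families of matrix equations, and carries out
two rounds of elimination. Das and Rai~\cite{DR} later extended the theorem
to fractional rates by bounding the capacities of larger networks.

In this paper, we keep the network of \cite{RD09} and present the
following.

\begin{itemize}
\item A proof of the co-finite theorem for every field and every block
length. It evaluates the code on a single input, and there are no
coefficients to compare or eliminate. The only fact it needs is that a
linear map of a finite-dimensional space onto itself is one-to-one.

\item By the same argument, a necessary and sufficient condition for this
network to be solvable over a finite abelian group by an arbitrary code. In
particular, over finite fields the co-finite theorem remains true when
nonlinear codes are allowed.
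\end{itemize}

The network, and the code that solves it in the permitted characteristics,
are due to Rai and Dey. The two steps of our impossibility proof also have
precedents. The first recovers a partial sum from a bottleneck edge, as in
\cite[Lemma~1]{TR} and \cite{DR}; that the recovery map is invertible
appears in matrix form in \cite{RD09}. The second, testing a constant input
of suitable additive order, is borrowed from the study of the non-Fano
network and its generalizations \cite{DFZ06}, \cite[Lemma~3.2]{CZ}, whose
terminals demand individual messages. There one first needs a structure
theorem that extracts an abelian group from the code
\cite[Lemma~2.2]{CZ}. Our observation is that in the sum-network the first
step already makes this test available, and that the test replaces the rest
of the computation.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:results}
contains the whole proof of the co-finite theorem. Nonlinear codes are
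treated in Section~\ref{sec:nonlinear}. Section~\ref{sec:disc} comments on
what the proof uses.

\section{System model}
\label{sec:model}

A {\em sum-network} is a finite directed acyclic graph in which some nodes
without incoming edges are designated as sources and some other nodes as
terminals. Let $F$ be a field and $N$ a positive integer. Source $s_j$
generates a vector $X_j\in F^N$, and we call the tuple of these vectors the
{\em input}. All edges have unit capacity, so in a block of length $N$ each
edge carries one vector of $F^N$.

In an {\em $N$-length vector linear code}, an edge leaving $s_j$ carries an
$F$-linear function of $X_j$. Any other edge carries an $F$-linear function
of the vectors entering its tail, and each terminal outputs an $F$-linear
function of the vectors it receives. The code is a {\em solution} if, for
every input, every terminal outputs $\sum_j X_j$. The network is
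{\em $N$-length vector linear solvable} over $F$ if such a solution exists.
Scalar linear coding is the case $N=1$.

\section{Results}
\label{sec:results}

For an integer $d\geq 1$, the network $\cN_d$ has sources
$s_0,\ldots,s_d$, intermediate nodes $u_0,\ldots,u_d$ and
$v_0,\ldots,v_d$, and terminals $t_0,\ldots,t_d$ and $t$. For each
$i=0,\ldots,d$, it has the edges
\[
(s_j,u_i)\ \mbox{ for all } j\neq i,
\]
\[
(u_i,v_i),\quad (v_i,t_i),\quad (s_i,t_i),\quad (v_i,t).
\]
This is the network $\mathcal{S}^*_{d+2}$ of \cite{RD09}; see
Fig.~\ref{fig:net}. We write $Y_i$ for the message on $(u_i,v_i)$. Since
there is no path from $s_i$ to $u_i$, the message $Y_i$ does not depend on
$X_i$.

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth]
\node (o) at (0,3) {all $s_j$ with $j\neq i$};
\node (s) at (-2.4,3) {$s_i$};
\node (u) at (0,2) {$u_i$};
\node (v) at (0,0.9) {$v_i$};
\node (ti) at (-2.4,0) {$t_i$};
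\node (t) at (2.4,0) {$t$};
\draw[->] (-0.8,2.72) -- (u);
\draw[->] (0,2.72) -- (u);
\draw[->] (0.8,2.72) -- (u);
\draw[->,thick] (u) -- node[right] {$Y_i$} (v);
\draw[->] (s) -- (ti);
\draw[->] (v) -- (ti);
\draw[->] (v) -- (t);
\end{tikzpicture}
\caption{The edges of $\cN_d$ with index $i$. The sources and the terminal
$t$ are shared by all the indices.}
\label{fig:net}
\end{figure}

\begin{lemma}
\label{lem:main}
Let $F$ be any field and let $d,N\geq 1$. Then $\cN_d$ is $N$-length vector
linear solvable over $F$ if and only if $d\neq 0$ in $F$.
\end{lemma}

\begin{IEEEproof}
Suppose that there is a solution and that $d=0$ in $F$. When $X_i=0$, the
edge $(s_i,t_i)$ carries $0$, so $t_i$ computes the sum from $Y_i$ alone.
That is, there is a linear map $g_i:F^N\to F^N$ with
\begin{equation}
g_i(Y_i)=\sum_{j\neq i}X_j
\label{eq:key}
\end{equation}
whenever $X_i=0$. Neither side depends on $X_i$, so (\ref{eq:key}) holds
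for every input. The right side takes every value in $F^N$. Hence $g_i$ is
onto, and therefore one-to-one.

Now let all the sources generate the same vector $x\neq 0$. By
(\ref{eq:key}), $g_i(Y_i)=dx=0$, so $Y_i=0$ for every $i$. Thus $t$
receives only zeros and outputs $0$. But the sum is $(d+1)x=x$, a
contradiction.

Conversely, suppose that $d\neq 0$ in $F$. Let the sources and the nodes
$v_i$ forward what they hold, and let $u_i$ send $Y_i=\sum_{j\neq i}X_j$.
Then $t_i$ obtains the sum as $X_i+Y_i$. Each $X_j$ occurs in exactly $d$
of the $Y_i$, so $t$ obtains it as $d^{-1}(Y_0+\cdots+Y_d)$.
\end{IEEEproof}

The theorem of Rai and Dey follows by choosing $d$.

\begin{theorem}
\label{thm:main}
Let $\cP$ be a finite set of primes. There is a directed acyclic
sum-network with unit-capacity edges such that, for every field $F$ and
every $N\geq 1$, it is $N$-length vector linear solvable over $F$ if and
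only if the characteristic of $F$ is not in $\cP$.
\end{theorem}

\begin{IEEEproof}
Let $d$ be the product of the primes in $\cP$, with $d=1$ if $\cP$ is
empty. Then $d=0$ in $F$ exactly when the characteristic of $F$ is in
$\cP$. Apply Lemma~\ref{lem:main} to $\cN_d$.
\end{IEEEproof}

The field need not be finite. In particular, the proof covers the rational
function fields that are used in \cite{RD09} to treat convolutional codes.

\section{Nonlinear codes}
\label{sec:nonlinear}

The proof above never looks at how $t$ decodes, and for a finite alphabet
it does not need linearity at all. Let $A$ be a finite abelian group. We
call a sum-network {\em solvable over $A$} if it has a solution in the
sense of Section~\ref{sec:model}, with $A$ in place of $F^N$ and arbitrary
functions in place of linear ones.

\begin{theorem}
\label{thm:group}
Let $A$ be a finite abelian group and let $d\geq 1$. Then $\cN_d$ is
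solvable over $A$ if and only if $\gcd(d,|A|)=1$.
\end{theorem}

\begin{IEEEproof}
Suppose that there is a solution and that some prime $p$ divides both $d$
and $|A|$. By Cauchy's theorem, $A$ has an element $x$ of order $p$, so
$x\neq 0$ and $dx=0$. When $X_i=0$, the edge $(s_i,t_i)$ carries a
constant. As before, this gives a map $g_i:A\to A$ that satisfies
(\ref{eq:key}) for every input. It is onto, and hence one-to-one because
$A$ is finite. The inputs $(x,\ldots,x)$ and $(0,\ldots,0)$ therefore both
give $Y_i=g_i^{-1}(0)$ for every $i$. So $t$ has the same output on both,
although their sums are $x$ and $0$. This is a contradiction.

If $\gcd(d,|A|)=1$, then multiplication by $d$ is a bijection of $A$, and
the code in the proof of Lemma~\ref{lem:main} is a solution.
\end{IEEEproof}

Taking $A=F^N$ shows that, for finite fields $F$, Theorem~\ref{thm:main}
also holds with arbitrary codes of block length $N$ in place of linear
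ones.

\section{Discussion}
\label{sec:disc}

We have traced the excluded characteristics to one cause. The terminals
$t_i$ force the edges $(u_i,v_i)$ to carry the partial sums and nothing
more, and when $d=0$ in $F$ these partial sums all vanish on a constant
input.

The finite dimension of the messages is used once in
Lemma~\ref{lem:main}, to pass from onto to one-to-one. No proof of the
lemma can avoid using it. Indeed, if the messages came from an
infinite-dimensional space $W$ over $F$, then $W^d\cong W$. Each edge
$(u_i,v_i)$ could then carry all the $d$ messages entering $u_i$, and every
terminal would learn the whole input, whatever the characteristic.

\begin{thebibliography}{10}

\bibitem{ACLY}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information
flow,'' {\em IEEE Trans. Inform. Theory}, vol.~46, no.~4, 2000.

\bibitem{DFZ08}
R.~Dougherty, C.~Freiling, and K.~Zeger, ``Linear network codes and systems
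of polynomial equations,'' {\em IEEE Trans. Inform. Theory}, vol.~54,
no.~5, 2008.

\bibitem{Ram}
A.~Ramamoorthy, ``Communicating the sum of sources over a network,''
arXiv:0805.0051, 2008.

\bibitem{RDK}
B.~K. Rai, B.~K. Dey, and A.~Karandikar, ``Some results on communicating
the sum of sources over a network,'' arXiv:0811.0285, 2008.

\bibitem{RD09}
B.~K. Rai and B.~K. Dey, ``Feasible alphabets for communicating the sum of
sources over a network,'' arXiv:0901.2198, 2009.

\bibitem{RD12}
B.~K. Rai and B.~K. Dey, ``On network coding for sum-networks,'' {\em IEEE
Trans. Inform. Theory}, vol.~58, no.~1, 2012. Theorem numbering as in
arXiv:0906.0695.

\bibitem{DR}
N.~Das and B.~K. Rai, ``Sum-networks: Dependency on characteristic of the
finite field under linear network coding,'' arXiv:1610.08408, 2016.

\bibitem{TR}
A.~Tripathy and A.~Ramamoorthy, ``Sum-networks from incidence structures:
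Construction and capacity analysis,'' arXiv:1611.01887, 2016.

\bibitem{DFZ06}
R.~Dougherty, C.~Freiling, and K.~Zeger, ``Unachievability of network
coding capacity,'' {\em IEEE Trans. Inform. Theory}, vol.~52, no.~6, 2006.

\bibitem{CZ}
J.~Connelly and K.~Zeger, ``A class of non-linearly solvable networks,''
arXiv:1601.03803, 2016.

\end{thebibliography}

\end{document}
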